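# Sparse Huber Phase Retrieval in High Dimensions: Approximation Cost, Breakdown Threshold and Moment Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Huber loss is used in phase retrieval (PR) so that the size of the outliers does not matter. We show that for the $\ell_{1/2}$-regularized Huber estimator it does matter once the dimension $p$ is much larger than the sample size $n$, and we determine exactly how. For real or complex Gaussian sampling vectors, the global minimizers jump from accurate to useless when the mean of the positive parts of the observations crosses
$$\kappa\,(\lambda/\alpha)^{4/3}\,\frac{dn}{2\log(p/n)}.$$
Here $\alpha$ and $\lambda$ are the Huber and regularization parameters, $d=1$ (real) or $2$ (complex), and $\kappa\approx2.31$ is explicit. Consequently, for symmetric noise and $p\ge n^{1+a}$, some choice of $\lambda$ attains the rate $\sqrt{s\log p/n}$ for $s$-sparse signals if and only if the noise has a finite first moment. Cauchy noise costs a factor of order $\sqrt{\log n}$, and for tail index at most $1/2$ no choice of $\lambda$ is consistent. The main tool is the exact asymptotic $\ell_q$ cost, for every $0<q<1$, of approximating a sparse vector by the columns of a Gaussian matrix.

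## 1 Introduction

Phase retrieval (PR) asks for a signal $x^\diamond\in\mathbb H^p$, where $\mathbb H=\mathbb R$ or $\mathbb C$, given
$$b_i=|\langle a_i,x^\diamond\rangle|^2+\varepsilon_i,\qquad 1\le i\le n.\tag{1.1}$$
The sampling vectors $a_i$ are known and the errors $\varepsilon_i$ are not. A sparsity penalty is the usual way to allow $n\ll p$, and a Lipschitz loss is the usual way to allow large errors. This paper examines what happens when the two are combined.

### 1.1 Literature Survey

With sub-exponential noise, sparse PR is possible at the optimal rate $\sqrt{s\log p/n}$ [2]. Error bounds for nonconvex penalties are given in [3]. Without sparsity, the absolute loss and its smoothed versions tolerate a small fraction of arbitrarily large outliers [4, 5]. Recent work removes all moment assumptions on dense noise [6, 7]. In particular, Li, Ruan and Zhang [6] treat the stationary points near the signal for Huber-type losses when $n\gtrsim p\log n$. They point out that a global minimizer is not known to be among those points.

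Fan, Yan, Xiu and Liu [1] combined the Huber loss with an $\ell_{1/2}$ penalty. Their consistency theorem concerns global minimizers when $p\log n=o(n)$. It assumes sub-exponential noise and a Huber parameter larger than a multiple of $\mathbb E|\varepsilon_1|$. For $p>n$ they conjecture the rate $\sqrt{s\log(p/s)/n}$ for a local minimizer. The first moment looks like an artifact of the proof, since $\ell_1$-penalized Huber regression needs no moments in the linear model [8]. For nonconvex penalties, the moment-free theory of [9] uses a side constraint and studies local solutions.

We will need to know how cheaply a vector can be represented by the columns of a Gaussian matrix. For the $\ell_1$-norm this is the quotient property [11, 12], and tight bounds for minimum $\ell_1$-norm interpolation appear in [13]. For $q<1$, Saab and Yılmaz [14] obtained the right order by comparing the $\ell_q$ ball with its convex hull. To our knowledge the exact constant was not known.

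### 1.2 Our Contributions

We study the estimator of [1], that is, any global minimizer $\hat x$ of
$$F(x)=f(x)+\lambda\sum_{j=1}^p|x_j|^{1/2},\qquad f(x)=\frac1n\sum_{i=1}^nh_\alpha\big(|\langle a_i,x\rangle|^2-b_i\big).\tag{1.2}$$
Here $h_\alpha(t)=t^2/2$ for $|t|\le\alpha$, and $h_\alpha(t)=\alpha|t|-\alpha^2/2$ otherwise. The loss grows quadratically in $x$, while the penalty grows like a square root. When $p>n$, the minimizer may therefore prefer to fit the outliers. This raises three questions. (i) How much penalty does it take to fit them? (ii) For which data does the minimizer do so? (iii) Does the estimator really need the first moment that appears in [1]?

We answer them for Gaussian sampling vectors, over both fields.

1. *(Approximation Cost)* For every $q\in(0,1)$ we find, with its exact constant, the least $\ell_q$ cost of approximating a sparse target to a prescribed accuracy. See Theorem 3.2.
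2. *(Breakdown Threshold)* One statistic, $\bar b=\frac1n\sum_i\max\{b_i,0\}$, decides whether the estimator breaks down, and the threshold is sharp. The outliers may be chosen adversarially. See Theorems 4.3 and 5.3.
3. *(Moment Condition)* When $p\ge n^{1+a}$, the first moment is necessary and sufficient for the rate $\sqrt{s\log p/n}$, even if $\lambda$ is chosen by an oracle. We find the best attainable rate for power tails without a first moment. See Theorem 5.4.

### 1.3 Outline

Section 2 collects notation and facts about Gaussian matrices. Sections 3, 4 and 5 answer the three questions in turn, and Section 6 concludes. Two lemmas whose proofs use standard methods are proved in the appendix.

## 2 Preliminaries

### 2.1 Notations

Let $d=\dim_{\mathbb R}\mathbb H$ and $\langle u,v\rangle=u^{\mathrm H}v$. The entries of the $a_i$ are independent standard Gaussians in $\mathbb H$, with $\mathbb E|a_{ij}|^2=1$. Define $G\in\mathbb H^{n\times p}$ by $(Gx)_i=\langle a_i,x\rangle/\sqrt n$, and call its columns $G_j$. Except in Remark 3, we assume
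$$n\to\infty,\qquad p/n\to\infty,\qquad \log p=o(n).$$
We put
$$L=\log(p/n),\qquad k=\frac{dn}{2L}.$$
Then $k\to\infty$ and $\log(p/k)=(1+o(1))L$.

"With high probability" (w.h.p.) means with probability tending to one. The positive constants $c,C$ may change from line to line. We write $\|\cdot\|$ for the Euclidean norm, and $z_S$ for $z$ with its entries outside $S$ set to zero. Let $R_q(x)=\sum_j|x_j|^q$ and $R=R_{1/2}$. The *cosine* of $v$ and $z$ is $\mathrm{Re}\langle v,z\rangle/(\|v\|\|z\|)$, or zero if either vector vanishes. Finally, $\mathrm{dist}(x,x^\diamond)=\min_{|\phi|=1}\|\phi x-x^\diamond\|$, with $\phi\in\mathbb H$.

### 2.2 Gaussian Matrices

If $X$ is a $j\times m$ standard Gaussian matrix, then with probability at least $1-2e^{-t^2}$,
$$\big|\|Xv\|-\sqrt j\,\|v\|\big|\le C(\sqrt m+t)\|v\|\quad\text{for all }v.\tag{2.1}$$
See [19, Theorem 4.6.1], whose proof works over both fields. Part (ii) of the next lemma is Gluskin's bound [11] with its sharp constant.

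**Lemma 2.1.** Fix $\gamma,\zeta\in(0,1)$. The following hold w.h.p.

(i) $\big|\|Gu\|-\|u\|\big|\le C\sqrt\gamma\,\|u\|$ for all $\lceil\gamma k\rceil$-sparse $u$, where $C$ is absolute.

(ii) $\max_j|\langle G_j,v\rangle|/\|G_j\|\ge(1-\zeta)\|v\|/\sqrt k$ for all $v\in\mathbb H^n$.

The proof is in Appendix A. By (i), $\max_j|\|G_j\|-1|\to0$ in probability.

### 2.3 Block Decomposition

Sort the entries of $u$ by decreasing modulus and cut them into blocks of size $m$. This gives $u=u^1+u^2+\cdots$, with nonincreasing norms $r_\ell=\|u^\ell\|$. Every entry of $u^{\ell+1}$ has modulus at most $(R_q(u^\ell)/m)^{1/q}$. Hence
$$\sum_{\ell\ge2}r_\ell^q\le m^{q/2-1}R_q(u),\qquad 0<q\le1.\tag{2.2}$$

Take $m=\lceil\gamma k\rceil$, with $\gamma$ so small that $C\sqrt\gamma\le1/2$ in Lemma 2.1(i). By (2.2) with $q=1/2$, the sum $\sum_{\ell\ge2}r_\ell$ is at most $m^{-3/2}R(u)^2$, and also at most $\|u\|^{1/2}m^{-3/4}R(u)$. Applying Lemma 2.1(i) to each block shows that w.h.p., for all $u$,
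$$\|u\|\le2\|Gu\|+Ck^{-3/2}R(u)^2,\qquad \|Gu\|\le2\|u\|+C\|u\|^{1/2}k^{-3/4}R(u).\tag{2.3}$$

## 3 Approximation Cost

Fix $q\in(0,1)$, and define $c_q$ by
$$\frac1{c_q}=\max_{0\le\mu\le2}\frac q2\,\mu^{1-q}(2-\mu).\tag{3.1}$$
The maximum is attained at $\mu_q=(2-2q)/(2-q)$. Thus
$$c_q=\frac{2-q}q\Big(\frac{2-q}{2-2q}\Big)^{1-q},\qquad c_{1/2}=\frac{3\sqrt6}2.$$
We first bound the progress that one step can make.

**Lemma 3.1.** Suppose that $\gamma>0$ and $2c_q\gamma^{q/2}<1$. If $v$ and $z$ have cosine $\theta$, then
$$\|v\|^q-\|v-z\|^q\le\frac{\gamma^{1-q/2}\|z\|^q}{c_q(1-2c_q\gamma^{q/2})}\Big(\frac q2+\Big(1-\frac q2\Big)\frac{\theta^2}\gamma\Big).$$

*Proof.* The left side is at most $\|z\|^q$, which settles the case $\theta^2\ge2c_q\gamma^{q/2}$.

In the other case we may assume that the left side is positive. Then $\theta>0$ and $\|z\|=\mu\theta\|v\|$ for some $\mu\in(0,2)$. We have $\|v-z\|^2=(1-y)\|v\|^2$ with $y=\mu(2-\mu)\theta^2\le\theta^2$. Since $1-(1-y)^{q/2}\le\frac q2\frac y{1-y}$, definition (3.1) gives
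$$\|v\|^q-\|v-z\|^q\le\frac{\|z\|^q\,\theta^{2-q}}{c_q(1-\theta^2)}.$$
It remains to use $(\theta^2/\gamma)^{1-q/2}\le\frac q2+(1-\frac q2)\theta^2/\gamma$. ∎

**Theorem 3.2** (Exact approximation cost). For $q,\delta\in(0,1)$ there is $\eta>0$ such that the following hold w.h.p.

(i) For every $w\in\mathbb H^n$ and $D\in[0,\|w\|]$, there is $u$ with $\|w-Gu\|=D$ and
$$R_q(u)\le c_qk^{1-q/2}\big((1+\delta)\|w\|^q-D^q\big).$$

(ii) For every $w$ with at most $\eta n$ nonzero entries and every $u\in\mathbb H^p$,
$$R_q(u)\ge c_qk^{1-q/2}\big((1-\delta)\|w\|^q-\|w-Gu\|^q\big).$$

*Proof.* By homogeneity, take $\|w\|=1$. Step 1 proves (i), and Steps 2–4 prove (ii).

*Step 1).* Let $\theta=(1-\zeta)/\sqrt k$ with $\zeta$ small, and start from $u=0$. Suppose that the current residual is $v=w-Gu\ne0$. By Lemma 2.1(ii), some unit vector $g$ proportional to a column of $G$ satisfies $\mathrm{Re}\langle g,v\rangle\ge\theta\|v\|$. Change the corresponding entry of $u$ so that the residual becomes $v'=v-\mu_q\theta\|v\|g$. Then
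$$\|v'\|^2\le\big(1-\mu_q(2-\mu_q)\theta^2\big)\|v\|^2,$$
and concavity gives
$$\|v\|^q-\|v'\|^q\ge\frac q2\mu_q(2-\mu_q)\theta^2\|v\|^q=c_q^{-1}\theta^{2-q}(\mu_q\theta\|v\|)^q.$$
The column norms tend to one and $R_q$ is subadditive. So the step increases $R_q(u)$ by at most $(1+\zeta)c_q\theta^{q-2}(\|v\|^q-\|v'\|^q)$.

If $D>0$, iterate, and shorten the last step so that the residual has norm exactly $D$. That step costs at most $(1+\zeta)\theta^q=o(1)$. If $D=0$, iterate forever; the step lengths decay geometrically, so $u$ converges. In both cases the costs telescope, and (i) follows for small $\zeta$.

*Step 2).* We reduce (ii) to finitely many configurations. Fix a small $\gamma\le1/4$. Let $o_\gamma(1)$ denote quantities that depend only on $(\gamma,q)$ and vanish as $\gamma\to0$. We may assume that
$$R_q(u)\le c_qk^{1-q/2}\quad\text{and}\quad\|w-Gu\|\le1,\tag{3.2}$$
since otherwise (ii) is trivial.

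Decompose $u$ into blocks of size $m=\lceil\gamma k\rceil$. By (2.2), $\sum_{\ell\ge2}r_\ell^q\le B:=c_q\gamma^{q/2-1}$. Hence $\sum_{\ell\ge2}r_\ell\le B^{1/q}$, and $r_\ell\le(B/(\ell-1))^{1/q}$ for $\ell\ge2$. Lemma 2.1(i) and $\|Gu\|\le2$ give $r_1\le E:=4+3B^{1/q}$. Put $J_0=\lceil\gamma^{-1/2}\rceil$. Since $1/q>1$, there is $J=J(\gamma,q)>J_0$ with $\sum_{\ell>J}r_\ell\le\gamma$.

Let $N=dn$. Let $\mathcal U$ consist of the $m$-sparse vectors of norm at most $E$ whose real coordinates are multiples of $\gamma/(J\sqrt{dm})$. Counting supports and lattice points gives
$$\log|\mathcal U|\le m\log(ep/m)+C_{\gamma,q}\,m=(1+o(1))\gamma N/2.$$
For $\ell\le J$, round the real coordinates of $u^\ell$ towards zero. This gives $\tilde u^\ell\in\mathcal U$ with $\|\tilde u^\ell\|\le r_\ell$ and $\|\tilde u^\ell-u^\ell\|\le\gamma/J$.

If $\eta$ is small enough, the unit vectors with at most $\eta n$ nonzero entries have a $\gamma$-net $\mathcal W$ of unit vectors with $\log|\mathcal W|\le\gamma^2N/2$. Choose $v_0\in\mathcal W$ with $\|v_0-w\|\le\gamma$.

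*Step 3).* Consider any fixed $v_0\in\mathcal W$ and $\tilde u^1,\dots,\tilde u^\ell\in\mathcal U$ with disjoint supports. Set $v_j=v_{j-1}-G\tilde u^j$, and let $\theta_j$ be the cosine of $v_{j-1}$ and $G\tilde u^j$.

The vectors $G\tilde u^j$ are independent isotropic Gaussians in $\mathbb R^N$. Given the past, $\theta_j$ is therefore zero or distributed as $g_1/\|g\|$, where $g$ is standard Gaussian in $\mathbb R^N$. This ratio is independent of $\|g\|$, so Jensen's inequality gives
$$\mathbb E\big[e^{(1-\gamma)N\theta_j^2/2}\mid\text{past}\big]\le\mathbb Ee^{(1-\gamma)g_1^2/2}=\gamma^{-1/2}.$$
As $(1-\gamma)(1+4\gamma)\ge1+2\gamma$, it follows that
$$\mathbb P\Big(\sum_{j\le\ell}\theta_j^2>(1+4\gamma)\gamma\ell\Big)\le\gamma^{-\ell/2}e^{-(1+2\gamma)\gamma\ell N/2}.$$
There are at most $|\mathcal W||\mathcal U|^\ell\le e^{(1+\gamma+o(1))\gamma\ell N/2}$ configurations of length $\ell$. Hence w.h.p. all configurations satisfy
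$$\sum_{j\le\ell}\theta_j^2\le(1+4\gamma)\gamma\ell\qquad(1\le\ell\le J).\tag{3.3}$$

*Step 4).* Apply (3.3) to the configuration from Step 2. Since $\|v_\ell\|^2\ge(1-\theta_\ell^2)\|v_{\ell-1}\|^2$, the first $J_0$ blocks achieve almost nothing:
$$\|v_{J_0}\|^2\ge1-2\gamma J_0=1-o_\gamma(1).$$

For the other blocks, use the nonincreasing weights $\varpi_\ell=\min\{r_\ell,r_{J_0}\}^q$. Summation by parts in (3.3) gives
$$\sum_{\ell\le J}\varpi_\ell\theta_\ell^2\le(1+4\gamma)\gamma\sum_{\ell\le J}\varpi_\ell.$$
Moreover,
$$\sum_{\ell\le J}\varpi_\ell\le r_{J_0}^q+\sum_{\ell\ge2}r_\ell^q\le\frac{J_0}{J_0-1}\sum_{\ell\ge2}r_\ell^q.$$
For $\ell>J_0$ we have $\|G\tilde u^\ell\|^q\le(1+o_\gamma(1))\varpi_\ell$. Summing Lemma 3.1 over $J_0<\ell\le J$ and using (2.2), we obtain
$$\|v_{J_0}\|^q-\|v_J\|^q\le(1+o_\gamma(1))\frac{\gamma^{1-q/2}}{c_q}\sum_{\ell\ge2}r_\ell^q\le(1+o_\gamma(1))\frac{R_q(u)}{c_qk^{1-q/2}}.$$

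Finally, $\|w-Gu-v_J\|\le5\gamma$ by Step 2 and Lemma 2.1(i). Together with (3.2), this yields
$$1-\|w-Gu\|^q\le\frac{R_q(u)}{c_qk^{1-q/2}}+o_\gamma(1).$$
Choosing $\gamma$ small proves (ii). ∎

**Remark 1.** Taking $D=0$ shows that the largest centered Euclidean ball inside $G\{u:R_q(u)\le1\}$ has radius $(1+o_{\mathbb P}(1))\,c_q^{-1/q}k^{1/2-1/q}$. This is the sharp form of the $\ell_q$ quotient property of [14].

Step 1 is matching pursuit [15] with its steps damped by $\mu_q$, which is $2/3$ for $q=1/2$. Greedy encoding with Gaussian dictionaries also underlies [16]. Taking a union bound over every prefix, as in Step 3, is the classical first-moment argument for the generalized random energy model [17].

## 4 Breakdown Threshold

From now on $q=1/2$. In this section $b\in\mathbb R^n$ is arbitrary and may depend on $G$. Put
$$\bar b=\frac1n\sum_{i=1}^n\max\{b_i,0\},\qquad M=(\lambda/\alpha)^{4/3}k.$$

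A vector that fits the outliers need not vanish on the other measurements, since allowing some leakage lowers its penalty. The best compromise defines our constant. For $0\le t<1$, let
$$Q(t)=1-\frac{t^4-t^6}{(1-t^3)^2},\qquad \kappa^{3/4}=\min_{t:\,Q(t)>0}\frac{c_{1/2}(1-t)}{(1-t^3)^{1/2}Q(t)}.\tag{4.1}$$
We have $Q(0)=1$ and $Q(t)\to-\infty$ as $t\to1$. The quotient in (4.1) decreases at $0$ and blows up at the zeros of $Q$. So the minimum is attained at some $t_*\in(0,1)$, and we write $Q_*=Q(t_*)>0$. Numerically, $t_*\approx0.663$ and $\kappa\approx2.31$.

**Lemma 4.1.** For $\zeta\in(0,1/2)$ there is $\eta>0$ such that w.h.p. the following hold for all $S\subset\{1,\dots,n\}$ with $|S|\le\eta n$.

(i) If $y=\|(Gu)_S\|>0$ and $\rho=\|(Gu)_{S^c}\|\le2y$, then
$$k^{-3/4}R(u)\ge\max\Big\{c\,y^{1/2},\ (1-\zeta)\kappa^{3/4}\frac{y^2-\rho^2}{y^{3/2}}\Big\}.$$

(ii) For each unit vector $w$ supported on $S$, there is $u$ with
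$$\|(Gu)_S-w\|\le\zeta,\qquad\|(Gu)_{S^c}\|^2\le1-Q_*+\zeta,\qquad k^{-3/4}R(u)\le\kappa^{3/4}Q_*+\zeta.$$

*Proof.* We use Theorem 3.2 with $\delta$ small in terms of $\zeta$.

(i) Choose $t$ with $Q(t)=1-\rho^2/y^2$. Since $Q(t)\ge-3$, we have $t\le t_1$ for an absolute $t_1<1$. Put $T=y/(1-t^3)$ and $w=T(Gu)_S/y$. Then
$$\|w-Gu\|^2=(T-y)^2+\rho^2=T^2t^6+T^2(t^4-t^6)=T^2t^4.$$
Theorem 3.2(ii) gives
$$k^{-3/4}R(u)\ge c_{1/2}T^{1/2}(1-t-\delta)\ge(1-\zeta)\frac{c_{1/2}(1-t)}{(1-t^3)^{1/2}}\,y^{1/2}.$$
The first bound follows from $t\le t_1$. The second follows from (4.1) if $Q(t)>0$, and is trivial otherwise.

(ii) Let $t=t_*$. Take $u_0$ from Theorem 3.2(i) with $D=t^2$, so that $k^{-3/4}R(u_0)\le c_{1/2}(1-t+\delta)$. Put $z=Gu_0$. For $v$ supported on $S$, define
$$\varphi(v)=\|v-z\|^{1/2}-\|v\|^{1/2}.$$
Then $\varphi(w)=t-1$. Theorem 3.2(ii), applied to $v$ and $u_0$, shows that $\varphi(v)\ge\varphi(w)-3\delta$ whenever $\|v\|\le4$.

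On the ball of radius $t^2/2$ around $w$, the Hessian of $\varphi$ has norm bounded by an absolute constant. Moving a distance $\sqrt\delta$ against the gradient therefore shows that $\|\nabla\varphi(w)\|\le C\sqrt\delta$. But
$$2\nabla\varphi(w)=t^{-3}(w-z_S)-w.$$
Hence $\|z_S-(1-t^3)w\|\le C\sqrt\delta$, and
$$\|z_{S^c}\|^2=t^4-\|w-z_S\|^2=t^4-t^6+O(\sqrt\delta).$$
The vector $u=u_0/(1-t^3)$ has the required properties. ∎

Let $\Phi(x)=(F(x)-F(0))/\alpha$. Since $h_\alpha$ is $\alpha$-Lipschitz,
$$\Phi(x)\ge(\lambda/\alpha)R(x)-\|Gx\|^2.\tag{4.2}$$

**Lemma 4.2.** W.h.p., for all $b,\alpha,\lambda$, every global minimizer satisfies
$$c\|G\hat x\|\le\|\hat x\|\le C\|G\hat x\|,\qquad(\lambda/\alpha)R(\hat x)\le\|G\hat x\|^2.$$

*Proof.* The vector $\hat x$ minimizes $R$ among vectors with the same image under $G$. So Theorem 3.2(i) gives $R(\hat x)\le Ck^{3/4}\|G\hat x\|^{1/2}$. Inserting this in (2.3) proves the first claim. The second follows from (4.2) and $\Phi(\hat x)\le0$. ∎

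In the next theorem, $\sigma$ is any level that bounds the bulk of the observations.

**Theorem 4.3** (Sharp breakdown threshold). For $\delta\in(0,1)$ there are $\eta,c,C>0$, depending only on $\delta$, with the following property. W.h.p., simultaneously for all $b\in\mathbb R^n$, all $\alpha,\lambda>0$, and all $\sigma\ge\alpha$ with $\#\{i:b_i>\sigma\}\le\eta n$, every global minimizer of (1.2) satisfies:

(i) If $\bar b\le(1-\delta)\kappa M$, then $\|\hat x\|^2+(\lambda/\alpha)R(\hat x)\le C\sigma$.

(ii) If $\bar b\ge(1+\delta)\kappa M$ and $\bar b\ge\sigma/\eta$, then $c\bar b\le\|\hat x\|^2\le C\bar b$.

*Proof.* *Step 1).* We first simplify the objective. Let $S=\{i:b_i>\sigma\}$ and $\beta=\frac1n\sum_{i\in S}b_i$, so that $\bar b-\sigma\le\beta\le\bar b$.

We have $|t|-\alpha/2\le h_\alpha(t)/\alpha\le|t|$. For $i\notin S$ and $Y\ge0$, we also have $Y-2\sigma\le|Y-b_i|-|b_i|\le Y$. Hence $|\Phi(x)-\Psi(x)|\le3\sigma$ for all $x$, where
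$$\Psi(x)=\sum_{i\in S}\Big||(Gx)_i|^2-\frac{b_i}n\Big|-\beta+\|(Gx)_{S^c}\|^2+M^{3/4}k^{-3/4}R(x).$$

Write $y=\|(G\hat x)_S\|$, $\rho=\|(G\hat x)_{S^c}\|$ and $Z=M^{3/4}k^{-3/4}R(\hat x)$. Since $\Phi(\hat x)\le0$,
$$|y^2-\beta|-\beta+\rho^2+Z\le3\sigma.\tag{4.3}$$
In particular,
$$\|G\hat x\|^2\le2\beta+3\sigma,\qquad Z\le3\sigma+\min\{y^2,\beta\}-\rho^2.\tag{4.4}$$

*Step 2).* Assume the hypothesis of (i). If $y>\rho$, Lemma 4.1(i) with small $\zeta$ gives
$$\min\{y^2,\beta\}-\rho^2\le\min\Big\{1,\frac\beta{y^2}\Big\}(y^2-\rho^2)\le\beta^{3/4}\,\frac{y^2-\rho^2}{y^{3/2}}\le\Big(\frac\beta{\kappa M}\Big)^{3/4}\frac Z{1-\zeta}\le\Big(1-\frac\delta2\Big)Z.$$
If $y\le\rho$, the left side is nonpositive. In both cases (4.4) gives $Z\le6\sigma/\delta$.

By Lemma 4.2, it remains to show that $y^2+\rho^2\le C\sigma$. There are three cases.

- If $M\le\sigma$, use (4.4) and $\beta\le\kappa M$.
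- If $\rho\ge2y$, then (4.3) gives $\frac34\rho^2\le\rho^2-y^2\le3\sigma$.
- If $M>\sigma$ and $\rho<2y$, then Lemma 4.1(i) gives $y\le CZ^2M^{-3/2}\le C\sqrt\sigma$.

*Step 3).* Assume the hypothesis of (ii). For small $\eta$, we have $\beta\ge(1-\eta)\bar b\ge(1+\delta/2)\kappa M$. Let $w_i=\sqrt{b_i/(n\beta)}$ for $i\in S$ and $w_i=0$ otherwise. Take $u$ from Lemma 4.1(ii).

By Cauchy–Schwarz, $\sum_{i\in S}\big||(Gu)_i|^2-w_i^2\big|\le\zeta(2+\zeta)$. Therefore, for $\zeta$ small in terms of $\delta$,
$$\Psi(\sqrt\beta\,u)\le\beta\Big[-Q_*+Q_*\Big(\frac{\kappa M}\beta\Big)^{3/4}+C\zeta\Big]\le-c\beta.$$
Since $\sigma\le\eta\bar b$, decreasing $\eta$ gives $\Phi(\hat x)\le-c\bar b$. By (4.2), $\|G\hat x\|^2\ge c\bar b$. Lemma 4.2 and (4.4) complete the proof. ∎

**Remark 2.** The positions of the outliers and their individual sizes do not affect the threshold; only their sum does. If $M\gg\sigma$, a single outlier breaks the estimator when it reaches
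$$(1+o(1))\,\kappa\,(\lambda/\alpha)^{4/3}\frac{dn^2}{2\log(p/n)}.$$
For fixed $\alpha$, $p\ge n^{1+a}$ and $\lambda\asymp(\log p/n)^{3/4}$, one observation of order $n$ suffices. The complex threshold is exactly twice the real one.

**Remark 3.** The phenomenon begins at $p=n/2$, which explains why it does not appear in the settings of [4–6]. Suppose that $p/n\to\gamma_0$, and let $P$ be the orthogonal projection onto the range of $G$. For a fixed unit vector $w$, $\|Pw\|^2$ concentrates at $\min\{\gamma_0,1\}$, with exponentially small deviation probabilities.

Let $\gamma_0<1/2$. A net of the sparse unit vectors gives $\|(Gx)_S\|^2\le(\frac12-c)\|Gx\|^2$ for all $x$ and all $|S|\le\eta n$, if $\eta$ is small. Inequality (4.3) is deterministic, and $\|Gx\|\ge c\|x\|$ for all $x$ w.h.p. So $\|\hat x\|^2\le C\sigma$, however large $\bar b$ is.

Let $\gamma_0>1/2$. Choose $v$ with $Gv=Pe_1$, so that $2|(Gv)_1|^2>\|Gv\|^2$ w.h.p. Setting $b_1=nT^2|(Gv)_1|^2$ makes $\Phi(Tv)\to-\infty$ as $T\to\infty$. By (4.2), one outlier makes $\hat x$ arbitrarily large. This is the PR analogue of the classical leverage criterion for $L_1$ regression [10].

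## 5 Moment Condition

We return to model (1.1) and make the following assumptions throughout this section.

- The signal is deterministic, with $\|x^\diamond\|=1$, at most $s$ nonzero entries, and $s\log p=o(n)$.
- The parameter $\alpha$ is fixed.
- The errors are independent of the $a_i$. They are i.i.d. from a fixed symmetric law with $\pi_0=\mathbb P(|\varepsilon_1|\le\alpha/2)>0$. No moments are assumed.
- An adversary who sees all the data may then replace at most $\eta_0n$ observations, where $\eta_0=\eta_0(n)\ge0$.

Constants may now depend on $\alpha$ and the noise law. Put $\tau=\sqrt{\log p/n}$ and $\vartheta=\eta_0\log(e/\eta_0)$, with $\vartheta=0$ if $\eta_0=0$. Note that $\tau^2k\ge1/2$.

Since $F$ is invariant under a global phase, we always normalize $x$ so that $\langle x^\diamond,x\rangle\ge0$. We then write $u=x-x^\diamond$ and $r=\|u\|=\mathrm{dist}(x,x^\diamond)$.

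**Lemma 5.1.** If $\eta_0\le c$, then w.h.p., for all $x$,
$$f(x)-f(x^\diamond)\ge cr^2-C\omega(1+r+\omega)-C\vartheta r,\qquad\text{where }\omega=\tau\|u\|_1.$$

The proof is in Appendix B. As long as the penalty is bounded, it absorbs the terms in $\omega$.

**Lemma 5.2.** Let $\eta_0\le c$. For each $B>0$ there is $C_B$ such that w.h.p., for all $\lambda\ge C_B\tau^{3/2}$ and all $x$ with $\lambda R(x)\le B$,
$$F(x)-F(x^\diamond)\ge c\big(r^2+\lambda R(u)\big)-C\vartheta r-2\lambda s^{3/4}r^{1/2}.\tag{5.1}$$
If also $F(x)\le F(x^\diamond)$, then $r^2+\lambda R(u)\le C(s\lambda^{4/3}+\vartheta^2)$.

*Proof.* Let $V=\lambda R(u)$, $\xi=\tau\lambda^{-2/3}$ and $\Gamma=\mathrm{supp}(x^\diamond)$. Subadditivity and Hölder's inequality give
$$\lambda R(x)-\lambda R(x^\diamond)\ge V-2\lambda R(u_\Gamma)\ge V-2\lambda s^{3/4}r^{1/2}.$$
Hölder's inequality also gives $\|u\|_1\le(R(u)\,r)^{2/3}$, that is, $\omega\le\xi(Vr)^{2/3}$. By Young's inequality,
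$$\omega(1+r+\omega)\le\big(\xi+\xi\sqrt V+\xi^2V\big)(V+r^2).$$
Moreover,
$$\xi^2V\le\xi^2(B+\lambda s^{3/4})=\xi^2B+\xi^{1/2}(\tau^2s)^{3/4}.$$
So the factor multiplying $V+r^2$ is as small as we wish when $C_B$ is large. Lemma 5.1 now yields (5.1). The last claim follows by Young's inequality. ∎

**Theorem 5.3** (All or nothing). For $\delta\in(0,1)$ there are $c,C>0$ with the following property. If $\eta_0\le c$, then w.h.p., for all $\lambda\ge C\tau^{3/2}$, every global minimizer satisfies
$$\mathrm{dist}(\hat x,x^\diamond)\le C\big(\sqrt s\,\lambda^{2/3}+\vartheta\big)\qquad\text{if }\bar b\le(1-\delta)\kappa M,$$
$$\mathrm{dist}(\hat x,x^\diamond)\ge\max\big\{1,c\sqrt{\bar b}\big\}\qquad\text{if }\bar b\ge(1+\delta)\kappa M.$$

*Proof.* Take $\eta$ from Theorem 4.3. Choose a constant $\sigma\ge\alpha$ with $\mathbb P(|\langle a_1,x^\diamond\rangle|^2+\varepsilon_1>\sigma)\le\eta/4$. If $\eta_0\le\eta/2$, then w.h.p. at most $\eta n$ observations exceed $\sigma$.

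Below the threshold, Theorem 4.3(i) bounds $\lambda R(\hat x)$ by a constant, and Lemma 5.2 applies.

Above the threshold, $\bar b\ge\kappa M\ge\frac\kappa2(C/\alpha)^{4/3}$. For large $C$, Theorem 4.3(ii) applies and gives $\|\hat x\|\ge\max\{2,c\sqrt{\bar b}\}$. Then $\mathrm{dist}(\hat x,x^\diamond)\ge\|\hat x\|/2$. ∎

We can now answer the third question. The lower bound below holds for all $\lambda$ at once, so it covers cross-validation and every other tuning rule.

**Theorem 5.4** (The price of heavy tails). Let $\eta_0=0$, $s\ge2$, and $p\ge n^{1+a}$ for a fixed $a>0$.

(i) If $\lambda=C_0(\bar b\log p/n)^{3/4}$ with $C_0$ a large constant, then w.h.p.
$$\mathrm{dist}(\hat x,x^\diamond)\le C\sqrt{\bar b\,s\log p/n}.$$

(ii) For every deterministic sequence $B_n\to\infty$ there are $s$-sparse unit signals with the following property. W.h.p., if $\bar b\ge B_n$, then every global minimizer, for every $\lambda>0$, satisfies
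$$\mathrm{dist}(\hat x,x^\diamond)\ge c\min\big\{1,\sqrt{B_n\,s\log p/n}\big\}.$$

Consequently, some rule for choosing $\lambda$ achieves $O_{\mathbb P}(\sqrt{s\log p/n})$ for all signal sequences if and only if $\mathbb E|\varepsilon_1|<\infty$.

*Proof.* (i) Since $\mathbb P(\varepsilon_1\ge0)\ge1/2$, we have $\bar b\ge1/3$ w.h.p. Also $M\ge\frac12(C_0/\alpha)^{4/3}\bar b$. Apply Theorem 5.3 with $\delta=1/2$.

(ii) Let $t=c_1\min\{\tau\sqrt{B_n},s^{-1/2}\}$, where $c_1\le1/2$ is a small constant. For large $n$ we have $t\ge\tau$. Let $x^\diamond$ have first entry $\sqrt{1-(s-1)t^2}$, followed by $s-1$ entries equal to $t$. Let $x'$ keep only its first entry, and put $r'=\|x'-x^\diamond\|=t\sqrt{s-1}$.

Set $\Delta_i=|\langle a_i,x'\rangle|^2-|\langle a_i,x^\diamond\rangle|^2$. The moments of $\Delta_i/r'$ are bounded uniformly in $n$, and $h'_\alpha(\varepsilon_i)$ is bounded with mean zero. Since $h'_\alpha$ is 1-Lipschitz, Chebyshev's inequality gives w.h.p.
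$$f(x')-f(x^\diamond)\le-\frac1n\sum_ih'_\alpha(\varepsilon_i)\Delta_i+\frac1{2n}\sum_i\Delta_i^2\le\tau r'+Cr'^2\le C(s-1)t^2.\tag{5.2}$$

Now let $\lambda>0$ be arbitrary, and suppose that $\bar b\ge B_n$. If $\|\hat x\|>2$, the error exceeds one and we are done.

Otherwise, apply Theorem 4.3(ii) with $\delta=1/2$ and the constant $\sigma$ from the previous proof. Since $B_n\to\infty$, it forces $\bar b<\frac32\kappa M$. As $L\ge\frac a{1+a}\log p$, this means that
$$\lambda^{2/3}\ge c\,\tau\sqrt{B_n}.$$
Hence $t\le Cc_1\lambda^{2/3}$. For small $c_1$, (5.2) gives
$$F(\hat x)-F(x^\diamond)\le F(x')-F(x^\diamond)\le(s-1)(Ct^2-\lambda\sqrt t)\le-\tfrac14\lambda s\sqrt t.$$

On the other hand, Lemma 4.2 gives $\lambda R(\hat x)\le C$, and $\lambda\tau^{-3/2}\ge cB_n^{3/4}\to\infty$. So (5.1) applies, and
$$F(\hat x)-F(x^\diamond)\ge-2\lambda s^{3/4}r^{1/2}.$$
Comparing the two bounds yields $r\ge t\sqrt s/64$, which proves (ii).

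Finally, the law of $\bar b$ is the same for all unit signals. If $\mathbb E|\varepsilon_1|<\infty$, then $\bar b=O_{\mathbb P}(1)$ and (i) applies. Otherwise, symmetry implies that $\bar b\to\infty$ in probability. Then $\bar b\ge B_n$ w.h.p. for some $B_n\to\infty$, and (ii) applies. ∎

**Remark 4.** W.h.p., $\bar b$ differs from $\frac1n\sum_i\max\{\varepsilon_i,0\}$ by at most $2$, so the classical limit theorems for sums determine its size. For standard Cauchy noise, $\bar b/\log n\to1/\pi$ in probability. If $\mathbb P(\varepsilon_1>t)\sim ct^{-\nu}$ with $0<\nu<1$, then $n^{1-1/\nu}\bar b$ converges to a positive stable law. Theorem 5.4 therefore gives the following orders, in probability, for the worst-case error with the best $\lambda$.

| Noise | Error of the global minimizer |
|---|---|
| Finite first moment | at most of order $\sqrt{s\log p/n}$ |
| Cauchy | $\min\{1,\sqrt{s\log p\,\log n/n}\}$ |
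| Tail index $1/2<\nu<1$ | $\min\{1,n^{1/(2\nu)-1}\sqrt{s\log p}\}$ |
| Tail index $\nu\le1/2$ | bounded away from zero, even for $s=2$ |

These losses come from unconstrained global minimization, and the statistical problem does not force them. A side constraint in the spirit of [9] removes them.

**Corollary 5.5** (Capped penalty). Let $\eta_0\le c$ and $\lambda=C_0\tau^{3/2}$, with $C_0$ a large constant. W.h.p., every minimizer $\tilde x$ of $F$ over $\{x:\lambda R(x)\le1\}$ is a local minimizer of $F$, and
$$\mathrm{dist}(\tilde x,x^\diamond)\le C\big(\sqrt{s\log p/n}+\vartheta\big).$$

*Proof.* We have $\lambda R(x^\diamond)\le\lambda s^{3/4}\to0$, so $x^\diamond$ is feasible. Lemma 5.2 with $B=1$ gives the error bound. It also gives $\lambda R(\tilde x)\le C\vartheta^2+o(1)<1$, so the constraint is inactive. ∎

For $p\ge n^{1+a}$ we have $\log(p/s)\asymp\log p$. So for Gaussian sampling, a local minimizer with the rate conjectured in [1] exists without any moment assumption. By Theorem 5.4, a global minimizer with that rate needs the first moment.

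## 6 Conclusions

We have determined when the $\ell_{1/2}$-regularized Huber estimator for PR breaks down in high dimensions. The exact $\ell_q$ approximation cost of a Gaussian matrix leads to a sharp threshold on the observable statistic $\bar b$. For polynomially large $p/n$, this threshold makes a finite first moment necessary and sufficient for the rate $\sqrt{s\log p/n}$. Capping the penalty removes the need for moments.

Three limitations remain. First, the constant $\kappa$ is a limit as $p/n\to\infty$, and we do not know the threshold at a fixed ratio $p/n>1/2$. Second, the exact constants use Gaussian sampling vectors. Third, the results concern minimizers. They do not say whether the majorization-minimization algorithm of [1], started from a spectral point, reaches the accurate local minimizer.

## Appendix

### A Proof of Lemma 2.1

(i) Let $m=\lceil\gamma k\rceil$. The number of supports of size $m$ is at most $\exp((1+o(1))\gamma dn/2)$. Apply (2.1) with $t^2=2\gamma n$ and take a union bound.

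(ii) We may assume that $\zeta$ is small. Let $\|z\|_*$ be the mean of the $n$ largest moduli of the entries of $z\in\mathbb H^p$. This is a norm, and $\|z\|_*\le\min\{\|z\|_\infty,\|z\|/\sqrt n\}$.

For a fixed unit vector $v$, the vector $z=\sqrt n\,G^{\mathrm H}v$ is standard Gaussian. For large $L$, each entry exceeds $(1-\zeta)\sqrt{2L/d}$ in modulus with probability at least $e^{-(1-\zeta)L}$. The number of such entries is binomial with mean at least $ne^{\zeta L}$. Hence, for large $n$,
$$E_*:=\mathbb E\|z\|_*\ge(1-2\zeta)\sqrt{2L/d}.$$

Gaussian concentration gives $\mathbb P(|\|z\|_*-E_*|>\zeta E_*)\le2e^{-c\zeta^2nL}$. Since $L\to\infty$, we may take a union bound over a $\zeta$-net of the sphere with $(3/\zeta)^{dn}$ points. By the triangle inequality, the supremum of $\|\sqrt n\,G^{\mathrm H}v\|_*$ over the whole sphere is then at most $\frac{1+\zeta}{1-\zeta}E_*$. Its infimum is therefore at least $(1-3\zeta)E_*$. Divide by $\sqrt n$, use $\|G_j\|=1+o(1)$, and rename $\zeta$. ∎

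### B Proof of Lemma 5.1

Assume that $r>0$. Let $\Delta_i=|\langle a_i,x\rangle|^2-|\langle a_i,x^\diamond\rangle|^2$ and $I=\{i:|\varepsilon_i|\le\alpha/2\}$. Let $O$ be the set of replaced observations. Since $h_\alpha$ is convex and $h''_\alpha=1$ on $(-\alpha,\alpha)$,
$$h_\alpha(\Delta_i-\varepsilon_i)-h_\alpha(\varepsilon_i)\ge-h'_\alpha(\varepsilon_i)\Delta_i+\mathbf 1_{i\in I}\,h_{\alpha/2}(\Delta_i).$$
Using the Lipschitz bound for $i\in O$, we get
$$f(x)-f(x^\diamond)\ge\frac1n\sum_{i\in I}h_{\alpha/2}(\Delta_i)-\frac1n\sum_{i=1}^nh'_\alpha(\varepsilon_i)\Delta_i-\frac{3\alpha}n\sum_{i\in O}|\Delta_i|.\tag{B.1}$$

In Steps 1 and 2, we decompose $u$ into blocks of size $m=\lceil\|u\|_1^2/r^2\rceil$. By (2.2) with $q=1$,
$$\sum_\ell\|u^\ell\|\le2r,\qquad \tau\sqrt m\le\sqrt2\,\omega/r.\tag{B.2}$$

*Step 1).* There are at most $e^{n\vartheta}$ sets of $\lfloor\eta_0n\rfloor$ rows, and at most $p^m$ sets of $m$ columns. By (2.1) and a union bound, the following hold w.h.p. for all $m$, all $m$-sparse unit vectors $v$, and all $|O|\le\eta_0n$:
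$$\|(Gv)_O\|\le C(\sqrt\vartheta+\tau\sqrt m),\qquad\|(Gx^\diamond)_O\|\le C\sqrt\vartheta,\qquad\|Gv\|\le C(1+\tau\sqrt m).\tag{B.3}$$
For the second bound, note that either $O$ is empty or $n\vartheta\ge\log n$. By (B.2), $\|(Gu)_O\|\le C(\sqrt\vartheta\,r+\omega)$. Hence
$$\frac1n\sum_{i\in O}|\Delta_i|\le\|(Gu)_O\|^2+2\|(Gu)_O\|\,\|(Gx^\diamond)_O\|\le C(\vartheta r^2+\vartheta r+\omega+\omega^2).$$

*Step 2).* Let $W=\frac1n\sum_ih'_\alpha(\varepsilon_i)a_ia_i^{\mathrm H}$. For fixed unit vectors $v,v'$, the quantity $\langle v,Wv'\rangle$ is a mean of independent centered sub-exponential variables. Apply Bernstein's inequality and a union bound over $1/4$-nets. W.h.p., $\|Wx^\diamond\|_\infty\le C\tau$, and
$$|\langle v,Wv'\rangle|\le C(\tau\sqrt m+\tau^2m)$$
for all $m$ and all $m$-sparse unit vectors $v,v'$. By (B.2),
$$\Big|\frac1n\sum_ih'_\alpha(\varepsilon_i)\Delta_i\Big|=\big|2\,\mathrm{Re}\langle u,Wx^\diamond\rangle+\langle u,Wu\rangle\big|\le C\omega(1+r+\omega).$$

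*Step 3).* We show that the first term of (B.1) is at least $cr^2-C\omega^2$, using the small-ball method [18]. The term is nonnegative, so it suffices to treat $\omega\le\zeta^2r$ for a small constant $\zeta$.

Put $v=u/r$ and $\varrho=r/(1+r)$. Then $\Delta_i=r(1+r)Y(a_i)$, where
$$Y(a)=2(1-\varrho)\,\mathrm{Re}\big(\overline{\langle a,x^\diamond\rangle}\langle a,v\rangle\big)+\varrho\,|\langle a,v\rangle|^2.$$
Since $\langle x^\diamond,x\rangle\ge0$,
$$\|xx^{\mathrm H}-x^\diamond(x^\diamond)^{\mathrm H}\|_F^2\ge\tfrac12\|x-x^\diamond\|^2\|x+x^\diamond\|^2\ge\tfrac18r^2(1+r)^2.$$
Thus $\mathbb EY^2\ge1/8$. Quadratic polynomials of Gaussians satisfy $\mathbb EY^4\le81(\mathbb EY^2)^2$. The Paley–Zygmund inequality therefore gives $\mathbb P(|Y|\ge c_0)\ge c_0$ for an absolute $c_0>0$. For fixed $x$, with probability at least $1-e^{-cn}$, at least $c_0\pi_0n/2$ indices $i\in I$ have $|Y(a_i)|\ge c_0$.

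To make this uniform, decompose $v$ into blocks of size $m=\lceil\zeta^2/\tau^2\rceil$. Since $\tau\|v\|_1\le\zeta^2$, we have $\sum_{\ell\ge2}\|v^\ell\|\le\zeta$. Partition the admissible pairs $(v,\varrho)$ by the support of $v^1$, the nearest point to $v^1$ in a $\zeta$-net of the unit ball on that support, and $\lfloor\varrho/\zeta\rfloor$. The number of classes is at most
$$p^m(3/\zeta)^{2m+1}=e^{(\zeta^2+o(1))n}.$$
For small $\zeta$, the count above therefore holds w.h.p. for one fixed representative of each class.

By the last bound in (B.3), two pairs in the same class satisfy $\|G(v-v')\|\le C\zeta$. The same bound gives $\|Gv\|,\|Gv'\|,\|Gx^\diamond\|\le C$. Hence
$$\frac1n\sum_i|Y(a_i)-Y'(a_i)|\le C\zeta.$$
For small $\zeta$, Markov's inequality shows that every admissible $x$ has at least $c_0\pi_0n/4$ indices $i\in I$ with $|\Delta_i|\ge c_0r(1+r)/2$. Each of them contributes
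$$h_{\alpha/2}(\Delta_i)\ge c\min\{\Delta_i^2,|\Delta_i|\}\ge cr^2,$$
which proves the claim.

Insert the three estimates in (B.1). For small $\eta_0$, the term $C\vartheta r^2$ is absorbed by $cr^2$. ∎

## References

[1] J. Fan, A. Yan, X. Xiu, W. Liu, Robust sparse phase retrieval: statistical guarantee, optimality theory and convergent algorithm, arXiv:2505.23273.

[2] T. T. Cai, X. Li, Z. Ma, Optimal rates of convergence for noisy sparse phase retrieval via thresholded Wirtinger flow, Ann. Statist. 44 (2016).

[3] J. Fan, J. Yang, X. Zhang, L. Wang, Support recovery and $\ell_2$-error bound for sparse regression with quadratic measurements via weakly-convex-concave regularization, arXiv:2602.17466.

[4] J. C. Duchi, F. Ruan, Solving (most) of a set of quadratic equalities: composite optimization for robust phase retrieval, Inf. Inference 8 (2019).

[5] Z. Zheng, L. Xue, Smoothed robust phase retrieval, arXiv:2409.01570.

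[6] Z. Li, F. Ruan, Y. Zhang, Robust phase retrieval with heavy-tailed noise, arXiv:2612.48858.

[7] Complex phase retrieval via conditional quantiles: finite-sample recovery without noise moments, arXiv:2612.32056.

[8] T. d'Orsi, C.-H. Liu, R. Nasser, G. Novikov, D. Steurer, S. Tiegel, Consistent estimation for PCA and sparse regression with oblivious outliers, NeurIPS (2021).

[9] P.-L. Loh, Statistical consistency and asymptotic normality for high-dimensional robust M-estimators, Ann. Statist. 45 (2017).

[10] X. He, J. Jurečková, R. Koenker, S. Portnoy, Tail behavior of regression estimators and their breakdown points, Econometrica 58 (1990).

[11] E. D. Gluskin, Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces, Math. USSR-Sb. 64 (1989).

[12] P. Wojtaszczyk, Stability and instance optimality for Gaussian measurements in compressed sensing, Found. Comput. Math. 10 (2010).

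[13] G. Wang, K. Donhauser, F. Yang, Tight bounds for minimum $\ell_1$-norm interpolation of noisy data, AISTATS (2022).

[14] R. Saab, Ö. Yılmaz, Sparse recovery by non-convex optimization – instance optimality, Appl. Comput. Harmon. Anal. 29 (2010).

[15] S. Mallat, Z. Zhang, Matching pursuits with time-frequency dictionaries, IEEE Trans. Signal Process. 41 (1993).

[16] R. Venkataramanan, T. Sarkar, S. Tatikonda, Lossy compression via sparse linear regression: computationally efficient encoding and decoding, IEEE Trans. Inform. Theory 60 (2014).

[17] B. Derrida, A generalization of the random energy model which includes correlations between energies, J. Physique Lett. 46 (1985).

[18] S. Mendelson, Learning without concentration, J. ACM 62 (2015).

[19] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.
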